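# The cost of the fixed bilinear operator in the modified Chebyshev method

Claude

*Autonomous unpublished manuscript*

Ezquerro replaced the second derivative in Chebyshev's method by a fixed bilinear operator $A$, in order to improve on Newton's method at the same cost. We study the number of arithmetic operations needed to apply $A$, with free preprocessing, for systems of $d$ equations in the $\ell_p$ norm, $2\le p\le\infty$. First, if a single $A$ is to reduce Newton's worst-case error constant by a fixed factor, order $d^3/\log d$ is sufficient for quadratic systems, and necessary for some second derivatives. Second, we construct a random operator of cost $O(d^{2+2/p})$, drawn once and used at every step. For each equation satisfying Ezquerro's second-derivative conditions with a fixed margin, it retains his error estimates, with slightly larger constants, with probability at least $1-1/d$. Third, at this probability the cost $O(d^2)$ is optimal in the max-norm. For finite $p$ we prove a lower bound of order $d^{2+2/p}/\log d$.

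## 1. Introduction

Let $X$ be $\mathbb R^d$, $d\ge2$, with the $\ell_p$ norm $\|\cdot\|$, where $2\le p\le\infty$. We are concerned with the system

$$F(x)=0, \tag{1.1}$$

where $F:\Omega\subseteq X\to X$ is twice differentiable on an open convex set. Writing $\Gamma_n=F'(x_n)^{-1}$ and $Av^2=A(v,v)$, the method of Ezquerro (1997) is

$$v_n=-\Gamma_nF(x_n),\qquad x_{n+1}=x_n+v_n-\tfrac12\Gamma_nAv_n^2,\qquad n\ge0. \tag{1.2}$$

Here $A$ is a fixed bilinear operator, and $A=0$ gives Newton's method.

After a scaling of $F$, the conditions of his Theorem 2.4 on $F$ and a bilinear operator $B$ are:

(i) $\|\Gamma_0\|\le1$.

(ii) $\|B\|\le\alpha\le k$ and $\|F''(x)-B\|\le k-\alpha$ for $x\in\Omega$.

(iii) $\|\Gamma_0F(x_0)\|\le\eta$, where $0<k\eta\le\frac12$.

He takes $\|B\|=\alpha$, but uses only the inequality. Let $t^*$ be the smaller root of $g(t)=\frac k2t^2-t+\eta$, and put

$$t_0=0,\qquad \tau_n=-\frac{g(t_n)}{g'(t_n)},\qquad \sigma_n=-\frac{\alpha\tau_n^2}{2g'(t_n)},\qquad t_{n+1}=t_n+\tau_n+\sigma_n. \tag{1.3}$$

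He proves that $t_n$ increases to $t^*$. If $\Omega$ contains the closed ball of centre $x_0$ and radius $t^*$, then (1.2) with $A=B$ converges to a root $x^*$, and

$$\|x^*-x_n\|\le\Phi_n(k,\alpha,\eta):=t^*-t_n. \tag{1.4}$$

For $\alpha<k$ and $\eta\to0$ we have $\Phi_n\sim((k-\alpha)/2)^{2^n-1}\eta^{2^n}$. Thus $k-\alpha$ takes the place of $k$ in the estimate for Newton's method (Kantorovich & Akilov (1982)).

Ezquerro concludes that (1.2) is faster than Newton's method at equal cost. Once $F'(x_n)$ has been factorized, the second linear system needs only $O(d^2)$ operations. There remains the vector $Av_n^2$, for which a dense $A$ needs about $d^3$. However, $A$ is fixed and only has to approximate $F''$, so we may choose it to be cheap and preprocess it as much as we like. Our aim is to find out how much this freedom is worth.

We define the *cost* of $A$ as the least number of operations $+,-,\times,\div$ in a straight-line program that computes $Av^2$, for all $v$ in some nonempty open set, from the coordinates of $v$ and arbitrary real constants.

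Consider quadratic systems with a given second derivative $B$ of norm one. Fix $0<\gamma<1$, and ask that Newton's asymptotic bound $\eta^2/2$ for the first error be reduced to $(1-\gamma)\eta^2/2$. For the worst $B$, the necessary cost has the following order as $d\to\infty$.

| | $p=2$ | $2<p<\infty$ | $p=\infty$ |
|---|---|---|---|
| One $A$ for all the equations | $d^3/\log d$ | $d^3/\log d$ | $d^3/\log d$ |
| Random $A$, failure probability $1/d$ for each equation | $d^3/\log d$ | between $d^{2+2/p}/\log d$ and $d^{2+2/p}$ | $d^2$ |

The upper bounds hold for all the iterates and for general $F$ satisfying (i)–(iii) with a fixed margin. So in the max-norm, which is the norm of Ezquerro's examples, the correction can be made as cheap, in order of magnitude, as a back-substitution. In general this cannot be done by an operator satisfying (ii).

As for earlier work, Gundersen & Steihaug (2010) bound the cost of a Halley step by a constant multiple of that of a Newton step for skyline problems. Nguyen, Drineas & Tran (2015) sparsify tensors in the Euclidean norm, with a bound that depends on the stable rank and gives no saving in the worst case. Andoni *et al.* (2016) separate 'for all' and 'for each' guarantees for the storage of one quadratic form with relative error. We know of no earlier lower bound for the cost of (1.2), nor of a construction of cost $O(d^2)$ that retains (1.4).

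Several of our tools are borrowed: sign counting (Warren (1968)), tables of partial sums (Lupanov (1956)), random rounding (Achlioptas & McSherry (2007)), random sign estimators (Alon, Matias & Szegedy (1999)) and Grothendieck's factorization. To handle the dependence of the iterates on a random $A$, we combine a leave-one-out argument (compare Ma *et al.* (2020)) with a count of possible histories (compare Dwork *et al.* (2015)).

Bilinear operators on $X\times X$ are taken to be symmetric, and we put $[A]=\sup_{\|v\|\le1}\|Av^2\|\le\|A\|$. We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product of the entries of vectors, matrices and arrays. The letters $c,C$ denote positive constants, which are absolute unless we say otherwise. The standard concentration inequalities and net estimates that we use are in Vershynin (2018).

## 2. First analysis: one operator for all the equations

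For $\|B\|\le1$ and $0<\eta\le\frac12$, let $\mathcal F(B,\eta)$ be the class of operators

$$F(x)=Lx+\tfrac12Bx^2-b,\qquad \|L^{-1}\|\le1,\quad \|L^{-1}b\|\le\eta,$$

with $x_0=0$. They satisfy (i)–(iii) with $k=\alpha=1$, and $\|x^*\|\le1-\sqrt{1-2\eta}$. The first lemma shows that the speed of (1.2) on this class is determined by $[B-A]$.

LEMMA 2.1 For fixed $A$, $B$ and $n\ge1$,

$$\lim_{\eta\to0}\ \eta^{-2^n}\sup_{F\in\mathcal F(B,\eta)}\|x_n-x^*\|=\left(\frac{[B-A]}2\right)^{2^n-1}.$$

*Proof.* Put $e_n=x_n-x^*$. Taylor's formula gives $v_n=-e_n+\frac12\Gamma_nBe_n^2$, so $e_{n+1}=\frac12\Gamma_n(Be_n^2-Av_n^2)$. Uniformly over the class, $e_0=-L^{-1}b+O(\eta^2)$, and $\Gamma_n=L^{-1}+O(\eta)$ as long as $x_n=O(\eta)$. By induction,

$$e_n=Q^n(L^{-1}b)+O(\eta^{2^n+1}),$$

where $Q^n$ is the $n$th iterate of $Q(v)=\frac12L^{-1}(B-A)v^2$. The upper bound follows.

For the lower bound, take a unit vector $u$ and a functional $\psi$ of norm one with $\psi((B-A)u^2)=[B-A]$. Choose $L^{-1}b=\eta u$, and let $L^{-1}$ tend to $\psi(\cdot)u$ through invertible contractions. In the limit $Q(u)=\frac12[B-A]u$. □

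Next we show that there are few cheap operators, in spite of the arbitrary real constants. We use Warren's theorem in the form given by Goldberg & Jerrum (1995): $P$ polynomials of degree at most $\Delta$ in $\nu\le P$ real variables take at most $(8e\Delta P/\nu)^\nu$ sign patterns in $\{-,0,+\}^P$.

LEMMA 2.2 For $d\le s\le2d^3$ there is a set $\mathcal N(s)$ of at most $\exp(Cs\log d)$ arrays of size $d\times d\times d$ with the following property. For every $A$ of cost at most $s$, some array in $\mathcal N(s)$ agrees to within $d^{-10}$ with all the coefficients of $A$ whose modulus is at most $d^4$.

*Proof.* Expand every quantity in the program about a point of the open set on which it is valid. Let subscripts 1 and 2 denote linear and quadratic parts. If $f$ is obtained in one operation from $a$ and $b$, then

$$f_1=\lambda_1a_1+\lambda_2b_1,\qquad f_2=\lambda_1a_2+\lambda_2b_2+\lambda_3a_1^2+\lambda_4a_1b_1+\lambda_5b_1^2$$

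for some real $\lambda_1,\dots,\lambda_5$. Both parts vanish for constants, and the quadratic parts of the outputs are the components of $A$.

Pad the program to $s$ operations and regard all constants as one operand. There are at most $(s+d+1)^{2s+d}$ choices of operands and outputs. For each choice, the coefficients of $A$ are polynomials of degree at most $2s$ in $5s$ parameters.

Subtract from each coefficient each point of $d^{-10}\mathbb Z\cap[-d^4,d^4]$. The resulting $d^3(2d^{14}+1)$ polynomials take at most $\exp(Cs\log d)$ sign patterns, and each pattern determines a suitable array. □

Let us split $d=m+N$ and write $v=(u,w)\in\mathbb R^m\times\mathbb R^N$, with the $\ell_p$ norm on both factors. For a bilinear map $T:\mathbb R^m\times\mathbb R^N\to X$ and a symmetric $A$, define

$$B_Tv^2=2^{2/p}T(u,w),\qquad T_A(u,w)=2^{1-2/p}A((u,0),(0,w)).$$

We call $T_A$ the *mixed part* of $A$. The mixed part of $B_T$ is $T$. For unit $u,w$, the vectors $v_\pm=2^{-1/p}(u,\pm w)$ have norm one, and

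$$T_A(u,w)=\tfrac12(Av_+^2-Av_-^2). \tag{2.1}$$

Also $\|u\|\|w'\|+\|u'\|\|w\|\le2^{1-2/p}\|v\|\|v'\|$, because $p\ge2$. Hence

$$\|T_A\|\le[A],\qquad \|B_T\|=[B_T]=\|T\|. \tag{2.2}$$

THEOREM 2.3 There are absolute constants $c>0$ and $d_0$ such that, for $d\ge d_0$, $2\le p\le\infty$ and $1/d\le\gamma<1$, some $B$ with $\|B\|=[B]=1$ has the following property. Every $A$ with $[B-A]\le1-\gamma$ has cost at least $c\gamma d^3/\log d$.

*Proof.* Take $m=\lfloor d/2\rfloor$. The maps $T$ form a space of dimension $dmN\ge d^3/5$. Let $s=\lfloor c\gamma d^3/\log d\rfloor$, and suppose that for every $T$ of norm one there is an $A$ of cost at most $s$ with $[B_T-A]\le1-\gamma$.

Multiplication by a scalar costs $d$ operations. So, by (2.2), every $T$ in the unit ball is within $1-\gamma$ of some $T_A$, where $A$ has cost at most $s+d$. The coefficients of $T_A$ have modulus at most 2. Replacing $A$ by an array from Lemma 2.2 changes $T_A$ by at most $2d^{-7}\le\gamma/2$ in norm.

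The unit ball is therefore covered by $\exp(C(s+d)\log d)$ balls of radius $1-\gamma/2$. Comparing volumes, we get $C(s+d)\log d\ge\gamma d^3/10$. This is false when $c$ is small and $d$ is large. □

For this $B$, Lemma 2.1 shows that no cheaper operator reduces Newton's worst-case error constant by the factor $1-\gamma$, at any fixed step. In particular, a cheaper operator can satisfy (ii) for these equations only with $k-\alpha>1-\gamma$.

Two lemmas are needed to show that the order $d^3/\log d$ is attained. The first is the factorization of Grothendieck and Krivine (Krivine (1974), Pisier (2012)). We derive it from Grothendieck's inequality: if $|\sum a_{jl}s_jt_l|\le1$ for all scalars in $[-1,1]$, then $|\sum a_{jl}\langle\xi_j,\xi'_l\rangle|\le2$ for all vectors in the unit ball of a Hilbert space.

LEMMA 2.4 Let $M$ be a symmetric matrix with $|u^TMv|\le\|u\|\|v\|$ for all $u,v$. Then $M=DSD$, where $S$ has spectral norm at most 2, $D$ is diagonal, and $|Dv|\le\|v\|$ for all $v$. In particular $|D|\le d^{1/p}$.

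*Proof.* Let $\Lambda$ be the compact convex set of $\lambda\ge0$ such that $\sum\lambda_jv_j^2\le\|v\|^2$ for all $v$. For a finite family $V$ of vectors, put $\pi_j=(\sum_{v\in V}v_j^2)^{1/2}$. Apply Grothendieck's inequality to the matrix $(\pi_jM_{jl}\pi_l)$ and the vectors $(v_j/\pi_j)_{v\in V}$, $(\pm v_l/\pi_l)_{v\in V}$, the sign being that of $v^TMv$. With duality in $\ell_{p/2}$, this gives

$$\sum_{v\in V}|v^TMv|\le2\|\pi\|^2=2\max_{\lambda\in\Lambda}\sum_{v\in V}\sum_j\lambda_jv_j^2 .$$

By the minimax theorem, a single $\lambda\in\Lambda$ satisfies $|v^TMv|\le2\sum\lambda_jv_j^2$ for all $v$. If $\lambda_j=0$, the $j$th row of $M$ must vanish. Take $D=\operatorname{diag}(\sqrt{\lambda_j})$, and $S=D^{-1}MD^{-1}$ on the support of $\lambda$. □

The second lemma is a version of Lupanov's construction.

LEMMA 2.5 Let $W$ be an integer $P\times Q$ matrix with $P,Q\ge d$, and let $\Sigma$ be the sum of the moduli of its entries. Then $Wz$ can be computed in $C(PQ+\Sigma)/\log d$ operations.

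*Proof.* Divide the coordinates of $z$ into $\lceil Q/\ell\rceil$ groups of at most $\ell=\max\{1,\lfloor\log_8d\rfloor\}$. In each group, tabulate the integer combinations whose coefficients have total modulus at most $\ell$. There are at most $2^\ell\binom{2\ell}{\ell}\le4d$ of them, and each needs one operation.

The part of a row belonging to one group, if it has total modulus $a$, is a sum of $\lceil a/\ell\rceil$ tabulated values. The total work is at most $\lceil Q/\ell\rceil(4d+P)+\Sigma/\ell$. □

By *random rounding with mesh $\delta$* we mean replacing each entry, independently, by one of the two neighbouring points of $\delta\mathbb Z$ in such a way that its expectation is unchanged.

THEOREM 2.6 For $\|B\|\le1$ and $0<\varepsilon\le1$ there is an $A$ with $\|B-A\|\le\varepsilon$ and cost at most $Cd^3/(\varepsilon\log d)$.

*Proof.* Round the coefficients of $B$ randomly with mesh $\delta=c\varepsilon d^{2/p-3/2}$. Apply Hoeffding's inequality on the product of three $\frac16$-nets of the Euclidean sphere. For some outcome, the error has Euclidean bilinear norm at most $C\delta\sqrt d$. Since $\|v\|\le|v|\le d^{1/2-1/p}\|v\|$, its norm on $X$ is at most $C\delta d^{3/2-2/p}\le\varepsilon$. Let $A$ be the symmetric part of the rounded array.

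By Lemma 2.4, the moduli of the coefficients of each component of $B$ add up to at most $|S||D|^2\le2d^{1/2+2/p}$. Hence $2A/\delta$ is an integer array of total modulus at most $Cd^3/\varepsilon$. Form the $d^2$ products $v_jv_l$ and use Lemma 2.5. □

If $B$ satisfies (ii) with constants $k=1$ and $\alpha$, this $A$ satisfies it with $1+2\varepsilon$ and $\alpha+\varepsilon$.

EXAMPLE 2.7 The lower bound is significant even when the evaluations of $F$ and $F'$ are counted. Fix $0<\gamma<\frac12$, take $B$ from Theorem 2.3, and let $B'$ be its approximation from Theorem 2.6 with $\varepsilon=\gamma/2$.

For $F(x)=Lx+\frac12B'x^2-b$, Lemma 2.5 gives $F'(x)$ in $O(d^3/(\gamma\log d))$ operations. Then $F(x)=\frac12(L+F'(x))x-b$ needs $O(d^2)$, and the linear system needs $O(d^{2.81})$ (Bunch & Hopcroft (1974)). On the other hand, $[B'-A]\le(1-2\gamma)[B']$ implies $[B-A]\le1-\gamma$. So every such $A$ costs at least $c\gamma^2$ times a complete Newton step.

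## 3. Second analysis: an operator drawn at random and then kept fixed

Iteration (1.2) applies $A$ only to the vectors $v_n$. We first construct an operator that is accurate at any one prescribed vector.

LEMMA 3.1 Let $\|B\|\le1$ and let $r\ge1$ be an integer. There is a random $A$ with independent components $A_1,\dots,A_d$ such that:

(a) its cost is always at most $Crd^2/\log d$, and $\|A-B\|\le7d^3$;

(b) for all $v$, $i$ and $\lambda>0$,

$$\mathbb P\Big(|A_iv^2-B_iv^2|>C\big(\sqrt{\lambda/r}+\lambda/r\big)\|v\|^2\Big)\le2e^{-\lambda}.$$

*Proof.* Write the matrix of $B_i$ as $DSD$ by Lemma 2.4. Let $\xi$ be uniform in $\{-1,1\}^d$. Let $a$ and $a'$ be the random roundings of $D\xi$ and $DS\xi$ with mesh $\delta=d^{1/p-1/2}$, taken independently given $\xi$. Then $\mathbb E\langle a,v\rangle\langle a',v\rangle=B_iv^2$. Define $A_iv^2$ as the mean of $r$ independent copies of this product.

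We have $|Dv|\le\|v\|$, $|SDv|\le2\|v\|$ and $\delta|v|\le\|v\|$. By Hoeffding's inequality, both factors have subgaussian norm at most $C\|v\|$. Their product has subexponential norm at most $C\|v\|^2$, and (b) is Bernstein's inequality.

By the Cauchy–Schwarz inequality, $\sum|a_j|\le2\delta d$ and $\sum|a'_j|\le3\delta d$. Hence $\|A\|\le6d^3$. Moreover, the $2rd$ vectors $a/\delta$, $a'/\delta$ form an integer matrix of total modulus at most $5rd^2$, to which Lemma 2.5 applies. A further $O(rd)$ operations give $Av^2$. □

This lemma cannot be applied directly to $v_1,v_2,\dots$, since these vectors depend on $A$. To overcome this we study perturbations of (1.2).

By a second scaling, assume that (i)–(iii) hold with $k=1$. Let $0<\varepsilon\le1$ and assume also:

(iv) $(1+2\varepsilon)\eta\le\frac12$, and $\Omega$ contains the closed ball of centre $x_0$ and radius $\Phi_0(1+2\varepsilon,\alpha+\varepsilon,\eta)$.

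In the rest of this section, $g,t^*,t_n,\tau_n,\sigma_n$ are formed with the constants $1+2\varepsilon$ and $\alpha+\varepsilon$ in place of $k$ and $\alpha$. Taylor's formula gives

$$g(t_{n+1})=\tfrac12(1-\alpha+\varepsilon)\tau_n^2+(1+2\varepsilon)\big(\tau_n\sigma_n+\tfrac12\sigma_n^2\big). \tag{3.1}$$

From this and the factorization of $g$ we obtain

$$\tau_{n+1}\ge\tfrac\varepsilon2\tau_n^2>0,\qquad t^*-t_n\le2\tau_n,\qquad \tau_n\le t^*\le\frac1{1+2\varepsilon}. \tag{3.2}$$

Put $\rho=(1+\varepsilon/2)/(1+\varepsilon)<1$ and $\omega_n=\frac\varepsilon2\rho^n\tau_n^2$. Consider the sequences

$$v_n=-\Gamma_nF(x_n),\qquad x_{n+1}=x_n+v_n-\tfrac12\Gamma_n(Bv_n^2+z_n),\qquad\|z_n\|\le\omega_n. \tag{3.3}$$

LEMMA 3.2 Every sequence (3.3) is well defined and converges to the same root $x^*$. Moreover,

$$\|\Gamma_n\|\le2/\varepsilon,\qquad\|v_n\|\le\rho^n\tau_n,\qquad\|x^*-x_n\|\le t^*-t_n.$$

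*Proof.* We prove by induction:

$[\mathrm I_n]$ $\|x_n-x_0\|\le t_n$,

$[\mathrm{II}_n]$ $\|\Gamma_n\|\le1/(1-t_n)\le-1/g'(t_n)$,

$[\mathrm{III}_n]$ $\|v_n\|\le\rho^n\tau_n$.

These hold for $n=0$. Assume them for $n$, and note that $a+\varepsilon/2\le\rho(a+\varepsilon)$ for $0\le a\le1$. Taking $a=\alpha$, we see that $w_n=x_{n+1}-x_n-v_n$ satisfies $\|w_n\|\le\rho^{n+1}\sigma_n$. Thus $\|x_{n+1}-x_n\|\le t_{n+1}-t_n$, which gives $[\mathrm I_{n+1}]$. Since $\|F''\|\le1$, the Banach lemma gives $[\mathrm{II}_{n+1}]$.

By (ii), $\|F(x_n+v_n)-\frac12Bv_n^2\|\le\frac12(1-\alpha)\|v_n\|^2$. Also $F'(x_n)w_n=-\frac12(Bv_n^2+z_n)$. Hence, taking $a=1-\alpha$ and using (3.1),

$$\|F(x_{n+1})\|\le\tfrac12(1-\alpha)\|v_n\|^2+\tfrac12\omega_n+\|v_n\|\|w_n\|+\tfrac12\|w_n\|^2\le\rho^{n+1}g(t_{n+1}).$$

This gives $[\mathrm{III}_{n+1}]$.

It follows that $x_n$ converges to a root in the closed ball of radius $t^*$, with the stated estimates. In that ball $\|I-\Gamma_0F'(x)\|\le t^*<1$, so the root is unique. □

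LEMMA 3.3 There is a constant $K$, depending only on $\varepsilon$, such that any two sequences (3.3) satisfy

$$\|v_n-v_n'\|\le K\Delta_n,\qquad\Delta_{n+1}\le K\big(\tau_n\Delta_n+\|z_n-z_n'\|\big),$$

where $\Delta_n=\|x_n-x_n'\|$.

*Proof.* We omit the index $n$. By Lemma 3.2 and (3.2), $\Delta\le4\tau$. For $y=x+v$ and $y'=x'+v'$ we have

$$F'(x)(y-y')=F(x')-F(x)-F'(x)(x'-x)-(F'(x)-F'(x'))v'.$$

So $\|y-y'\|\le\frac2\varepsilon(\frac12\Delta^2+\tau\Delta)\le6\tau\Delta/\varepsilon$, and the first inequality follows. The second follows from this bound together with

$$\|\Gamma-\Gamma'\|\le4\Delta/\varepsilon^2,\qquad\|Bv^2+z\|\le2\tau^2,\qquad\|Bv^2-Bv'^2\|\le2\tau\|v-v'\|.\qquad\square$$

We can now give the convergence theorem.

THEOREM 3.4 Let $2\le p\le\infty$, $\|B\|\le1$ and $0<\varepsilon\le1$. There is a random bilinear operator $A$, whose law depends only on $B$, $p$ and $\varepsilon$, with the following properties.

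(a) Its cost is always at most $C_\varepsilon d^{2+2/p}$, where $C_\varepsilon$ depends only on $\varepsilon$.

(b) Let $F$ and $x_0$ be fixed and satisfy (i)–(iv) with $k=1$. With probability at least $1-1/d$, iteration (1.2) is well defined and

$$\|x^*-x_n\|\le\Phi_n(1+2\varepsilon,\alpha+\varepsilon,\eta)\qquad\text{for all }n\ge0.$$

*Proof.* Take $A$ from Lemma 3.1 with $r=\lceil Rd^{2/p}\log d\rceil$, where $R=R(\varepsilon)$ is chosen below. Then (a) holds.

Put $E=A-B$ and $\bar\omega_n=d^{-1/p}\omega_n$. Define the *truncated sequence* by (3.3), where the $j$th coordinate of $z_n$ is the point of $[-\bar\omega_n,\bar\omega_n]$ nearest to $E_jv_n^2$. Lemma 3.2 applies to it. It suffices to show that, with probability at least $1-1/d$, no coordinate is ever altered by the truncation, for then this sequence is (1.2).

Fix $i$ and $n$. For $a=(a_0,\dots,a_{n-1})\in[-1,1]^n$, define another sequence (3.3) up to step $n$. The $i$th coordinate of $z_l$ is $a_l\bar\omega_l$, and the other coordinates are given by the truncation rule along the new sequence. Let $v_n(a)$ be its $n$th Newton correction. The function $v_n(\cdot)$ is independent of $A_i$, and the vector $v_n$ of the truncated sequence is one of its values.

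For two parameters $a,a'$, Lemmas 3.1(a) and 3.3 give

$$\|z_l-z_l'\|\le14Kd^3\tau_l\Delta_l+\tau_l^2\|a-a'\|_\infty.$$

By Lemma 3.3 and (3.2), there is a $K'=K'(\varepsilon)$ such that

$$\frac{\Delta_{l+1}}{\tau_{l+1}}\le K'd^3\left(\frac{\Delta_l}{\tau_l}+\|a-a'\|_\infty\right),\qquad\Delta_0=0.$$

Also $|E_iv_n(a)^2-E_iv_n(a')^2|\le14Kd^3\tau_n\Delta_n$. Hence there is an integer $J=J(\varepsilon)$ such that

$$|E_iv_n(a)^2-E_iv_n(a')^2|\le\tfrac12\bar\omega_n\quad\text{whenever}\quad\|a-a'\|_\infty\le d^{-J(n+1)}. \tag{3.4}$$

The grid of mesh $d^{-J(n+1)}$ in $[-1,1]^n$ has at most $d^{(J+2)(n+1)^2}$ points. Condition on the components other than $A_i$, and apply Lemma 3.1(b) at each grid point with $\lambda=(J+6)(n+1)^2\log d$. If $R\ge J+6$, then, except with probability $2d^{-4(n+1)^2}$, all grid points satisfy

$$|E_iv_n(a)^2|\le2C\sqrt{\frac{J+6}R}\,(n+1)^2\rho^{2n}\tau_n^2d^{-1/p}.$$

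The sequence $(n+1)^2\rho^n$ is bounded. So we can choose $R$, depending only on $\varepsilon$, to make the right-hand side at most $\frac12\bar\omega_n$ for every $n$. By (3.4), we then have $|E_iv_n(a)^2|\le\bar\omega_n$ for all $a\in[-1,1]^n$.

Summing over $i$ and $n$, the probability of an exception is at most $2d\sum_{n\ge0}d^{-4(n+1)^2}\le1/d$. □

EXAMPLE 3.5 Take the max-norm, fix $\gamma$ and $\varepsilon$, and let $B$ be given by Theorem 2.3 with $d$ large. For each fixed $n\ge1$ and $\eta\to0$, every operator of cost $O(d^2)$ has an error asymptotically at least $((1-\gamma)/2)^{2^n-1}\eta^{2^n}$ on some equation of $\mathcal F(B,\eta)$. The random operator of Theorem 3.4 also has cost $O(d^2)$. On each given equation of the class, with probability at least $1-1/d$, its error is at most

$$\Phi_n(1+2\varepsilon,1+\varepsilon,\eta)\sim(\varepsilon/2)^{2^n-1}\eta^{2^n}.$$

## 4. Third analysis: lower bounds for random operators

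We now show that the cost in Theorem 3.4 is necessary for $p=\infty$, and necessary up to a factor $\log d$ otherwise. This is so even if only the first error has to be improved. In this section constants may depend on $p$ and $\gamma$.

THEOREM 4.1 Let $2\le p\le\infty$ and $0<\gamma<1$. There is a $c>0$ such that, for all large $d$, some $B$ with $\|B\|=[B]=1$ has the following property.

Let $A$ be a random operator whose cost is always at most $s$, and let $0<\eta\le\gamma/10$. Suppose that, for each $b$ with $\|b\|=\eta$, iteration (1.2) for $F(x)=x+\frac12Bx^2-b$ and $x_0=0$ satisfies

$$\mathbb P\big(\|x_1-x^*\|\le(1-\gamma)\eta^2/2\big)\ge1-1/d.$$

Then $s\ge cd^{2+2/p}/\log d$ if $p<\infty$, and $s\ge cd^2$ if $p=\infty$.

The proof tests $A$ on two kinds of vectors. Random sign vectors force its coefficients to be small. Vectors adapted to $B$ force them to be correlated with a random array, more strongly than Lemma 2.2 permits. We give one lemma for each kind.

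LEMMA 4.2 Let $H$ be a matrix, and let $u,w$ be independent uniform sign vectors.

(a) $\mathbb P(|w^THu|\ge|H|/2)\ge1/16$.

(b) Suppose that $\mathbb P(|w^THu|>2U)<2^{-\ell}/32$ for some $U>0$ and some integer $\ell\ge1$. Then at most $\ell^2$ entries of $H$ can be replaced by zero so that the resulting matrix $H^\circ$ satisfies $|H^\circ|\le200U/\sqrt\ell$.

*Proof.* The second moment of $w^THu$ is $|H|^2$, and the fourth is at most $9|H|^4$. So (a) is the Paley–Zygmund inequality.

For (b), order the rows by decreasing Euclidean norm. Let $h$ be the norm of the matrix left when the first $\ell$ rows are removed. Deal all the rows cyclically into $\ell$ groups. Each group has norm at least $h/\sqrt\ell$.

Let $Y_j$ be the contribution of the $j$th group to $w^THu$. By (a), the expected number of $j$ with $|Y_j|\ge h/(2\sqrt\ell)$ is at least $\ell/16$. With probability at least $1/32$ there are at least $\ell/32$ such $j$, and then $\sum|Y_j|\ge h\sqrt\ell/64$. The joint law of the $Y_j$ is invariant under individual changes of sign. Thus

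$$\mathbb P\big(w^THu\ge h\sqrt\ell/64\big)\ge2^{-\ell}/32,$$

and $h\le128U/\sqrt\ell$. The same holds for columns. Replace by zero the entries common to the $\ell$ largest rows and the $\ell$ largest columns. □

Put $\theta=\gamma/16$. Let $q$ be the exponent conjugate to $p$, let $\zeta$ be a standard normal variable, and put $\kappa=\|\zeta\|_{L_q}$. By truncating a multiple of $\operatorname{sign}(t)|t|^{q-1}$, choose a bounded function $\varphi$, with Lipschitz constant $\Lambda$, such that

$$\|\varphi(\zeta)\|_{L_p}<1,\qquad\mathbb E\,\zeta\varphi(\zeta)>(1-\theta)\kappa. \tag{4.1}$$

Let $m=\lfloor\delta d\rfloor$ and $N=d-m$, where $\delta>0$ is a small constant. Given $N\times m$ matrices $G_1,\dots,G_m$, define

$$T(u,w)=(w^TG_1u,\dots,w^TG_mu,0,\dots,0),\qquad U=(mN)^{1/p}\|T\|,$$

$$w_i(u)=\varphi(G_iu/\sqrt m),\qquad\Sigma_i=\sqrt m\ \mathbb E_u\big(w_i(u)u^T\big).$$

Here $\varphi$ acts coordinatewise and $u$ is uniform in $\{-1,1\}^m$. We write $\Sigma=(\Sigma_1,\dots,\Sigma_m)$.

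LEMMA 4.3 Let $\delta$ be small enough and $d$ large enough. For any family $\mathcal Z$ of at most $e^\nu$ arrays of size $m\times N\times m$, where $\nu\ge d$, the $G_i$ can be chosen so that:

(a) $U\le(1+\theta)\kappa N\sqrt m$;

(b) for each $i$, and all but a fraction $1/d$ of the sign vectors $u$, we have $\|w_i(u)\|\le N^{1/p}$ and $w_i(u)^TG_iu\ge(1-\theta)\kappa N\sqrt m$;

(c) the entries of $\Sigma$ have modulus at most $\log d$;

(d) $\langle Z,\Sigma\rangle\le2\Lambda\sqrt\nu\,|Z|$ for all $Z\in\mathcal Z$.

*Proof.* Take independent standard normal entries. We show that each property has probability tending to one.

For Euclidean unit vectors $\xi,u\in\mathbb R^m$, the vector $\sum\xi_iG_iu$ is standard normal in $\mathbb R^N$. Its $\ell_q$ norm has mean at most $\kappa N^{1/q}$ and Lipschitz constant $N^{1/q-1/2}$. So this norm exceeds $(1+\theta/2)\kappa N^{1/q}$ with probability at most $\exp(-\theta^2\kappa^2N/8)$.

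For small $\delta$ we can take a union bound over two $\theta/8$-nets, each of at most $(24/\theta)^m$ points. By bilinearity, the norm is then at most $(1+\theta)\kappa N^{1/q}$ for all unit $\xi,u$. Since $\|T(u,w)\|\le|T(u,w)|$ and $|u|\le m^{1/2-1/p}\|u\|$, we obtain (a).

For a fixed sign vector $u$, the coordinates of $G_iu/\sqrt m$ are independent and standard normal. By (4.1), the inequalities in (b) fail with probability $O(e^{-cd})$. Markov's inequality and a union bound over $i$ give (b).

Consider the entry of $\Sigma_i$ in position $(l,j)$. Averaging first over $u_j$ shows that its modulus is at most $\Lambda|(G_i)_{lj}|$, which gives (c). Changing the sign of $(G_i)_{lj}$ changes the sign of this entry and no other, as the substitution $u_j\to-u_j$ in row $l$ shows. Hence, given the moduli of the Gaussian entries, the entries of $\Sigma$ are independent and symmetric. It follows that

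$$\mathbb Ee^{t\langle Z,\Sigma\rangle}\le e^{t^2\Lambda^2|Z|^2/2}.$$

So each $Z$ violates (d) with probability at most $e^{-2\nu}$. □

*Proof of Theorem 4.1.* Put $R=d^{1/p}$ if $p<\infty$, and $R=\sqrt{\log d}$ if $p=\infty$. Let $\ell=\lfloor\frac12\log_2d\rfloor$ and $s_0=\lfloor c_0d^2R^2/\log d\rfloor$. The small constant $c_0$ is chosen at the end, and the constants $C$ below do not depend on it.

We form $\mathcal Z$ as follows. From an array in $\mathcal N(s_0+d)$, take the first $m$ components of its mixed part. Replace any of these matrices by zero, and replace at most $\ell^2$ entries of each of the others by zero. For large $d$, the logarithm of the number of arrays obtained is at most

$$C(s_0+d)\log d+Cd\log^3d\le\nu:=2Cc_0d^2R^2.$$

Choose the $G_i$ by Lemma 4.3, and put $B=B_T/\|T\|$. By parts (a) and (b) of that lemma, $1\le U\le d^2$. Suppose that $A$ satisfies the hypothesis with $s\le s_0$.

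We have $2(x_1-x^*)=B(x^*)^2-Ab^2$. Since $\|x^*\|\le1.1\eta$ and $\|x^*-b\|\le\frac12\|x^*\|^2$, we also have $\|B(x^*)^2-Bb^2\|\le2\eta^3$. So each unit vector $v$ satisfies $\|(B-A)v^2\|\le1-\gamma/2=1-8\theta$ with probability at least $1-1/d$.

Let $H$ be the mixed part of $\|T\|A$, an operator of cost at most $s_0+d$. Let $H_1,\dots,H_m$ be the matrices of the first $m$ components of $H$. By (2.1), each pair $(u,w)$ satisfies

$$\|T(u,w)-H(u,w)\|\le(1-8\theta)\|T\|\|u\|\|w\| \tag{4.2}$$

with probability at least $1-2/d$. By Markov's inequality we can fix an outcome for which (4.2) fails:

- for at most a fraction $6/d$ of the pairs of sign vectors $(u,w)$;
- for at most a fraction $6/d$ of the pairs $(u,w_i(u))$, indexed by $i$ and $u$.

*The first kind of pairs.* For all but a fraction $6/d$ of them, $\|H(u,w)\|\le2U$.

If $p<\infty$, we average $\|H(u,w)\|^p$ over this event. For $d\ge192$, Lemma 4.2(a) gives $\sum_i|H_i|^p\le32(4U)^p$. So $|H_i|\le CU/R$ for at least three quarters of the indices, and we put $H_i^\circ=H_i$.

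If $p=\infty$, Lemma 4.2(a) gives $|H_i|\le4U$ for every $i$. Since $6/d<2^{-\ell}/32$ for large $d$, we can take $H_i^\circ$ from Lemma 4.2(b).

In both cases, at least three quarters of the indices satisfy

$$|H_i^\circ|\le CU/R,\qquad\sum_{l,j}|(H_i-H_i^\circ)_{lj}|\le4\ell^2U. \tag{4.3}$$

*The second kind of pairs.* By (4.2) and Lemma 4.3(a) and (b), all but a fraction $7/d$ of the pairs $(i,u)$ satisfy

$$w_i(u)^TH_iu\ge(1-2\theta)U-(1-8\theta)U=6\theta U.$$

Hence there is a set $I$ of at least $m/2$ indices for which (4.3) holds and the exceptional fraction of $u$ is at most $28/d$.

Let $i\in I$. Since $\varphi$ is bounded and $R\to\infty$, (4.3) gives $|w_i(u)^TH_iu|\le C(d/R+\ell^2)U=o(dU)$ for every $u$. The exceptional vectors therefore contribute $o(U)$ to the average over $u$, and $\langle H_i,\Sigma_i\rangle\ge5\theta U\sqrt m$ for large $d$. By (4.3) and Lemma 4.3(c),

$$\langle H_i^\circ,\Sigma_i\rangle\ge4\theta U\sqrt m,\qquad i\in I.$$

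*Conclusion.* Consider the array with components $H_i^\circ$ for $i\in I$ and zero otherwise. Its entries have modulus at most $d^4$. By Lemma 2.2, it is within $2d^{-10}$, entry by entry, of some $Z\in\mathcal Z$. Consequently

$$\langle Z,\Sigma\rangle\ge\theta Um^{3/2},\qquad|Z|\le CU\sqrt m/R.$$

Lemma 4.3(d) now gives $\theta mR\le C\sqrt\nu\le C\sqrt{c_0}\,dR$. Since $m=\lfloor\delta d\rfloor$, this is false for small $c_0$. Hence $s>s_0$. □

## 5. Conclusions

The cost of improving on Newton's method by (1.2) depends on the guarantee required. If one operator has to serve all quadratic equations with a given second derivative, a fixed gain costs order $d^3/\log d$ in the worst case, for every $2\le p\le\infty$. This can be a fixed fraction of a complete Newton step.

If failure probability $1/d$ is allowed for each equation, the answer depends on the norm. In the Euclidean norm the order remains $d^3/\log d$. In the max-norm it is exactly $d^2$, and a single random operator serves for the whole infinite sequence of iterates.

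These are comparisons of worst-case errors and error bounds, not of the two methods on each individual equation. The lower bound for random operators concerns the first iterate, and hence estimates such as (1.4) that hold at every step. We have not counted the preparation of $A$ or tried to make $C_\varepsilon$ small. For $2<p<\infty$, a factor $\log d$ remains between Theorems 3.4 and 4.1.
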